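# Sharp coupling thresholds for actively learning Nash equilibria with affine proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external observer can try to predict an equilibrium of a game by fitting affine proxies to the agents' best responses and querying a fixed point of the proxies. We determine how much coupling this method tolerates, in the worst case over games and initializations. Coupling is measured by the Lipschitz constant $q$ of the joint best response. For the proximal update of Franci, Fabiani and Bemporad with a fixed weight, the threshold is $0$: for every $q>0$ it cycles in some two-agent game with planar decisions and exact data, once the decision and parameter sets are large enough. If the weight is tuned to $q$ and to the feasible set, the threshold is $1$. For recursive least squares it is $1/2$. Up to $1/2$, the time-averaged squared error vanishes under unbiased noise of bounded variance. Above $1/2$, in high enough dimension, finitely many unbiased misleading replies can keep the observer away from the equilibrium forever. The convergence results use a corrected query when the proxies have no feasible fixed point. The counterexamples hold with or without this correction.

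## I. Introduction

An operator who wants to steer selfish agents must first know where they will settle, often without seeing their costs. The standard example is a grid operator forecasting how electric vehicles will respond to a tariff. Fabiani and Bemporad [2] proposed to find such a generalized Nash equilibrium (GNE) by active learning. The observer fits an affine proxy to each best-response (BR) mapping by least squares (LS), queries a fixed point of the proxies, and repeats. Their guarantee is conditional on the convergence of the parameters. Franci, Fabiani and Bemporad [1] allow unbiased noise and replace LS by an inexact proximal step. They state convergence for continuous BRs, assuming that this step is a contraction in the parameters. A preference-based variant, without a convergence guarantee, appears in [3].

That contraction assumption does not cover fully parametrized affine proxies, because one query leaves some parameter directions untouched. We therefore ask on which games the two schemes converge. We answer in terms of the Lipschitz constant $q$ of the joint BR. The range $q<1$ is the usual setting for BR schemes [4], and there plain BR iteration converges geometrically on exact data.

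Related effects are known in adaptive control and economics. Iterated LS can stick at a constraint [5], and unmodelled dynamics can destabilize adaptive controllers [6]. The constant $1/2$ appears in the positive real condition for recursive identification [7]. LS learning with forecast feedback has convergence results [8], as well as cycles and chaos in autoregressive models [9]. The Lyapunov functions in our convergence proofs come from this tradition [10], [11]. Designing a trajectory first and interpolating an instance afterwards is also a known technique [12].

Our examples, in contrast, are static contractive games with no exogenous signals or lags. The observer's own queries generate all the regressors. Our contributions are as follows.

i) We prove convergence without assuming that the parameters converge, after correcting the query rule (§III, §IV). The proximal scheme converges for $q<1$ if its weight $\mu$ is large enough and its parameter set contains the constant proxy at the GNE. LS converges in time average for $q<\frac12+\frac1{2n+2}$, where $n$ is the total dimension.

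ii) We show that no fixed $\mu$ tolerates any positive amount of coupling uniformly over decision and parameter sets (§V-A). For fixed $q<1$ and large parameter sets, the weight needed on a large set of radius $R$ is of order $R^2$. For $q>1$, no weight suffices.

iii) We show that $1/2$ is sharp for LS as the dimension grows (§V-B). The failure can be produced from every initialization whose proxies have a unique, interior fixed point.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathrm{proj}$ is the Euclidean projection, and $\mathbf 1$ is the all-ones vector. The imaginary unit is $\mathrm i$, and $(\cdot)^*$ is the conjugate transpose. We use Kirszbraun's theorem [13]: a $q$-Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

## II. Problem formulation

Each of $N$ agents chooses $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$, subject to a shared constraint $x\in\Omega\subseteq\mathbb R^n$. Let $f_i(x_{-i})$ be the BR of agent $i$, let $f$ stack these mappings, and let $\mathcal C=\Omega\cap\prod_i\mathcal X_i$. A GNE is a point $x^\star\in\mathcal C$ with $f(x^\star)=x^\star$.

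**Standing Assumption 1.** The set $\mathcal C$ is compact and convex, $f$ is single-valued and continuous on $\mathcal C$, and a GNE $x^\star$ exists. We write $\rho^2=1+\max_{x\in\mathcal C}\|x\|^2$. □

**Definition 1.** Let $q<1$. The game is *$q$-contractive* if $f$ is $q$-Lipschitz on $\mathcal C$. It is *$q$-quasi-contractive* if $\|f(x)-x^\star\|\le q\|x-x^\star\|$ on $\mathcal C$. □

The first property implies the second, and either makes the GNE unique. At iteration $k$ the observer queries $x^k$ and receives replies $z_i^k$. Let $\mathcal F^k$ contain the past and $x^k$.

**Standing Assumption 2.** $\mathbb E[z^k|\mathcal F^k]=f(x^k)$ and $\mathbb E[\|z^k-f(x^k)\|^2|\mathcal F^k]\le\sigma^2$. □

Our counterexamples have two agents, $\Omega=\mathbb R^n$, and costs $J_i=\frac12\|x_i-f_i(x_{-i})\|^2$ with $f_i$ valued in $\mathcal X_i$. Then $f_i$ is the BR. If both $f_i$ are $q$-Lipschitz, so is $f$, and for $q<1$ the game is strongly monotone.

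## III. Active learning with affine proxies

The proxies are $\hat f_i(x_{-i})=\Lambda_i\varphi_i(x)$, where $\varphi_i(x)=(x_{-i}^\top,1)^\top$. We write $\varphi_i^k=\varphi_i(x^k)$. Let $A$ denote the linear part of the stacked proxy $\hat f$.

The *proximal update* of [1], with squared loss and compact convex parameter sets $\Theta_i\ni\Lambda_i^0$, is

$$\hat\Lambda_i^{k+1}=\arg\min_{\Lambda\in\Theta_i}\ \tfrac12\|f_i(x_{-i}^k)-\Lambda\varphi_i^k\|^2+\tfrac\mu2\|\Lambda-\Lambda_i^k\|^2. \tag{1}$$

It is computed inexactly. The observer obtains $\Lambda_i^{k+1}\in\Theta_i$ with $\mathbb E[\|\Lambda_i^{k+1}-\hat\Lambda_i^{k+1}\|^2|\mathcal F^k]\le(\alpha^k)^2$, where $\sum_k\alpha^k<\infty$.

The *LS update* of [2], in recursive form with $S_i^0\succ0$, uses one reply per iteration:

$$S_i^{k+1}=S_i^k+\varphi_i^k\varphi_i^{k\top},\qquad \Lambda_i^{k+1}=\Lambda_i^k+(z_i^k-\Lambda_i^k\varphi_i^k)\varphi_i^{k\top}(S_i^{k+1})^{-1}. \tag{2}$$

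> **Algorithm 1.** For $k=0,1,\dots$:
>
> - If $\hat f^k$ has a fixed point in $\mathcal C$, let $x^k$ be the one of least norm. Otherwise let $x^k$ solve $x=\mathrm{proj}_{\mathcal C}(\hat f^k(x))$.
> - Collect the replies at $x^k$.
> - Update the proxies by (1) or by (2).

The projected equation has a solution by Brouwer's theorem, and we fix a measurable selection. In [1], [2] the query instead minimizes $\|x-\hat f^k(x)\|$ over $\mathcal C$, with ties broken by least norm. The two rules agree whenever a feasible fixed point exists.

**Remark 1.** The correction is needed, for a reason similar to that in [5]. Take $\mathcal C=[-1,1]^2$, $f\equiv0$, exact replies and $\hat f_i=2x_{-i}-2$. The two components of $x-\hat f(x)$ sum to $4-x_1-x_2\ge2$, so $(1,1)$ is the unique minimizer of the residual. The proxies are exact there. Hence they never change, although the GNE is $(0,0)$. With $\Theta_i=\{2\}\times[-10,10]$ the proximal map is a contraction, so [1, Th. 1] does not hold as stated. □

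## IV. Convergence analysis

Let $\Lambda_i^\star=[\,0\ \ x_i^\star\,]$ be the constant proxy at the GNE. Set

$$E_i^k=\Lambda_i^k-\Lambda_i^\star,\quad e^k=x^k-x^\star,\quad \hat e^k=\hat f^k(x^k)-x^\star,\quad d^k=f(x^k)-x^\star .$$

Then $\hat e_i^k=E_i^k\varphi_i^k$. Projections are nonexpansive, so a $q$-quasi-contractive game satisfies

$$\|d^k\|\le q\|e^k\|\le q\|\hat e^k\|. \tag{3}$$

**Theorem 1.** Let the game be $q$-quasi-contractive, let $\Lambda_i^\star\in\Theta_i$ for all $i$, and let $\mu>9\rho^2/(2(1-q))$. Then Algorithm 1 with update (1) satisfies $\sum_k\mathbb E\|e^k\|^2<\infty$. In particular, $x^k\to x^\star$ almost surely. □

*Proof.* Drop the index $k$ and put $\Delta_i=\hat\Lambda_i^{k+1}-\Lambda_i^k$. The optimality condition of (1), tested at $\Lambda_i^\star$, gives

$$\mu\langle\Delta_i,E_i+\Delta_i\rangle\le(d_i-\hat e_i-\Delta_i\varphi_i)^\top(\hat e_i+\Delta_i\varphi_i).$$

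The left side equals $\frac\mu2(\|E_i+\Delta_i\|^2-\|E_i\|^2+\|\Delta_i\|^2)$. The right side is at most

$$(d_i-\hat e_i)^\top\hat e_i+\tfrac{\rho^2}{2\mu}\|d_i-2\hat e_i\|^2+\tfrac\mu2\|\Delta_i\|^2 .$$

Summing over $i$ and using (3) yields

$$\tfrac\mu2\sum_i\big(\|E_i+\Delta_i\|^2-\|E_i\|^2\big)\le-\Big(1-q-\tfrac{9\rho^2}{2\mu}\Big)\|e\|^2 .$$

Inexactness adds at most $2\,\mathrm{diam}(\Theta_i)\alpha^k$ to $\mathbb E\|E_i^{k+1}\|^2$. Take expectations and sum over $k$. ∎

For LS, choose $\lambda_0>0$ with $S_i^0\succeq\lambda_0I$ for all $i$, and define

$$V^k=\sum_i\mathrm{tr}(E_i^kS_i^kE_i^{k\top}),\qquad H_K=(n+1)\big[\log(1+K\rho^2/\lambda_0)+\rho^2/\lambda_0\big].$$

**Theorem 2.** Let the game be $q$-quasi-contractive, and run Algorithm 1 with update (2).

(i) If $q<\frac12$, then $\sum_{k<K}\mathbb E\|e^k\|^2\le\big(V^0+(4\rho^2+\sigma^2)H_K\big)/(1-2q)$.

(ii) If $q>\frac12$, then $\sum_{k<K}\|e^k\|^2=O(K^{(2q-1)(n+1)})$ almost surely.

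Hence $\frac1K\sum_{k<K}\|e^k\|^2\to0$ almost surely whenever $q<\frac12+\frac1{2n+2}$. □

*Proof.* Let $\varphi^k=(x^{k\top},1)^\top$, $S^k=\lambda_0I+\sum_{l<k}\varphi^l\varphi^{l\top}$ and $h^k=\varphi^{k\top}(S^k)^{-1}\varphi^k$. Each $S_i^k$ dominates the corresponding principal submatrix of $S^k$. Thus $h_i^k:=\varphi_i^{k\top}(S_i^k)^{-1}\varphi_i^k\le h^k$.

Write $h=\frac h{1+h}+\frac{h^2}{1+h}$. The rank-one formulas for the determinant and the inverse give

$$h^k\le\log\frac{\det S^{k+1}}{\det S^k}+\rho^2\,\mathrm{tr}\big[(S^k)^{-1}-(S^{k+1})^{-1}\big].$$

Therefore $\sum_{k<K}h^k\le H_K$.

Expanding (2) shows that

$$V^{k+1}-V^k=\sum_i\Big(\|z_i^k-x_i^\star\|^2-\frac{\|z_i^k-x_i^\star-\hat e_i^k\|^2}{1+h_i^k}\Big).$$

By (3), $\|d^k-\hat e^k\|\ge(1-q)\|e^k\|$. Using $1/(1+h)\ge1-h$ and $\|e^k\|\le2\rho$, we obtain

$$\mathbb E[V^{k+1}|\mathcal F^k]\le V^k+(2q-1)\|e^k\|^2+(4\rho^2+\sigma^2)h^k. \tag{4}$$

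Summing (4) proves (i).

For (ii), put $a=2q-1$. Cauchy–Schwarz gives $\|e^k\|^2\le\|\hat e^k\|^2\le V^kh^k$. By (4),

$$W^k=\big(V^k+(4\rho^2+\sigma^2)/a\big)\exp\Big(-a\sum_{l<k}h^l\Big)$$

is a nonnegative supermartingale, so $\sup_kW^k<\infty$ almost surely. Finally,

$$\sum_{k<K}\|e^k\|^2\le\sup_kW^k\sum_{k<K}h^k\exp\Big(a\sum_{l<k}h^l\Big)\le a^{-1}\exp(aH_K)\sup_kW^k .$$

The last claim follows, after increasing $q$ slightly above $\frac12$ if necessary. ∎

## V. Limits of convergence

Along every trajectory constructed below, each query is feasible and is the unique fixed point of the proxies. The results therefore apply both to Algorithm 1 and to the original query rule.

### A. Cycles of the proximal update

Without parameter constraints, the exact step (1) reads

$$\Lambda_i^{k+1}=\Lambda_i^k+\frac{(z_i^k-\Lambda_i^k\varphi_i^k)\varphi_i^{k\top}}{\mu+\|\varphi_i^k\|^2},\qquad z^k=f(x^k). \tag{5}$$

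A *cycle* is a periodic solution of (5) in which each $x^k$ is the unique fixed point of $\hat f^k$, lies in $\mathcal C$, and is not a GNE. It is also a trajectory of (1) whenever each $\Theta_i$ contains the finitely many matrices $\Lambda_i^k$.

We first show that a periodic list of queries determines the replies that produce it.

**Lemma 1.** Let $\psi^1,\dots,\psi^T$ span $\mathbb R^m$, and let $P\succeq0$ satisfy $\psi^{k\top}P\psi^k>0$ for all $k$. For each $y\in\mathbb R^T$ there is a unique pair $(\theta,u)\in\mathbb R^{1\times m}\times\mathbb R^T$ with

$$\theta\psi^k+\sum_{l<k}u_l\,\psi^{l\top}P\psi^k=y_k\quad(1\le k\le T),\qquad\sum_ku_k\psi^k=0. \tag{6}$$

It depends rationally and continuously on the data, and

$$\sum_ku_ky_k=-\tfrac12\sum_ku_k^2\,\psi^{k\top}P\psi^k. \tag{7}$$ □

*Proof.* Multiply the $k$-th equation by $u_k$, sum, and use $\sum_ku_k\psi^k=0$. This gives (7). If $y=0$, then (7) forces $u=0$, and hence $\theta=0$. The square linear system (6) is thus nonsingular. ∎

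Consider a two-agent path $x^1,\dots,x^T$ whose regressors span the regressor space of each agent. Apply Lemma 1 with $\psi^k=\varphi_i^k$, $P=I$, and $y$ one coordinate of $x_i$. The rows $\theta+\sum_{l<k}u_l\varphi_i^{l\top}$ are $T$-periodic and predict $y_k$ at step $k$. They obey (5) with the replies

$$y_k+(\mu+\|\varphi_i^k\|^2)u_k .$$

Doing this for all coordinates defines the *induced* parameters $\Lambda_i^k$ and replies $z_i^k$.

**Lemma 2.** Let $n_1=n_2$ and $T\ge2n_1+1$. Suppose that such a path and its induced replies lie in the interior of $\mathcal X_1\times\mathcal X_2$, and that

$$\|z_i^k-z_i^l\|<q\|x_{-i}^k-x_{-i}^l\|\qquad(i=1,2,\ k\ne l). \tag{8}$$

Then some game on $\mathcal X_1\times\mathcal X_2$ with $q$-Lipschitz $f$ has a cycle of period $T$. □

*Proof.* Each $\det(I-A^k)$ is a rational function of the path. We claim that it is not identically zero. By cyclic symmetry it suffices to treat $k=1$.

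Fix the path of agent 2. The vectors $u$ with $\sum_ku_k\varphi_1^k=0$ form a space of dimension $T-n_1-1\ge n_1$. Map such a $u$ to the sequence $y_k=\sum_{l<k}u_l\varphi_1^{l\top}\varphi_1^k$. Since $\sum_ku_k=0$, (7) shows that $y$ is constant only if $u=0$. Use the images of $n_1$ independent vectors $u$ as the coordinates of agent 1's path. Then agent 2's regressors span, and $\Lambda_1^1=0$. Thus $\det(I-A^1)=1$, proving the claim.

We can therefore perturb the given path so that every $I-A^k$ is invertible, while keeping the hypotheses. Extend $x_{-i}^k\mapsto z_i^k$ by Kirszbraun's theorem and project onto $\mathcal X_i$. This defines $f_i$.

If some $x^k$ were a GNE, then (5) would leave the parameters unchanged and give $x^{k+1}=x^k$. This contradicts (8). ∎

The step size in (5) depends on the *other* agent's decision. The two proxies therefore average the same data with different weights. We exploit this by choosing points that look nearly horizontal under one weighting and nearly vertical under the other.

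**Lemma 3.** Let $q\in(0,1)$, $\varsigma=\sqrt{1+\mu}$, $L=\lceil484/q\rceil$ and $T=3L^4+2$. There are $a,b\in\mathbb R^T$, each with distinct entries, and $(q/2)$-Lipschitz functions $g_1,g_2:\mathbb R\to\mathbb R$ with the following properties. All of $a_k$, $b_k$, $g_1(b_k)$, $g_2(a_k)$ have modulus below $5\varsigma L^3$. The numbers $u_k=(g_1(b_k)-a_k)/(\varsigma^2+b_k^2)$ satisfy

$$\sum_ku_k=\sum_ku_kb_k=0,\qquad\sum_ku_ka_k+\tfrac12\sum_ku_k^2(1+b_k^2)=0. \tag{9}$$

The same identities hold with $(a,g_1)$ and $(b,g_2)$ interchanged. □

*Proof.* We first solve (9) for any points with $|b_k|\ge\varsigma$. Give $\mathbb R^T$ the inner product with weights $1/(\varsigma^2+b_k^2)$. In this norm, let $\mathrm{sd}(y)$ be the distance from $y$ to the constants. Let $y^\perp$ be the component of $y$ orthogonal to $\mathbf 1$ and $b$.

Fix a $1$-Lipschitz function $\chi$, write $\chi=(\chi(b_k))_k$, and suppose $D:=\|\chi^\perp\|>0$. For $c\ge0$, set

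$$g_1(b)=a+v,\qquad v=c\chi^\perp-a^\perp .$$

Thus $g_1$ is $c\chi(\cdot)$ plus an affine function, and the first two identities in (9) hold. The third reads

$$2\langle v,a^\perp\rangle+\langle v,\gamma v\rangle=0,\qquad\gamma_k=\frac{1+b_k^2}{\varsigma^2+b_k^2}\in[\tfrac12,1].$$

Its left side is nonpositive at $c=0$ and positive for large $c$, so it has a root. At the root, $\|v\|\le4\|a^\perp\|$. Hence $c\le5\,\mathrm{sd}(a)/D$.

The regression slope of any $y$ on $b$ has modulus at most $\mathrm{sd}(y)/\mathrm{sd}(b)$. Writing variances as sums over pairs gives $D\le\mathrm{sd}(\chi)\le\mathrm{sd}(b)$. Consequently

$$\mathrm{Lip}(g_1)\le\mathrm{sd}(a)/\mathrm{sd}(b)+2c\le11\,\mathrm{sd}(a)/D. \tag{10}$$

Now choose the points $(a_k,b_k)/\varsigma$ as follows. Take $L^4$ copies of each of $(2,2L^3)$, $(3,2L^3)$, $(4,2L^3)$. Add one copy of each of $(L^2,L^3)$ and $(L^2,3L^3)$. We use the fact that the values $(1,0,1)$ at three equally spaced abscissae have squared distance $2/3$ from the affine functions.

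- For agent 1, the weights lie between $1/(10\varsigma^2L^6)$ and $1/(\varsigma^2L^6)$. Thus $\mathrm{sd}(a)^2\le31/L^2$. With $\chi(t)=|t-2\varsigma L^3|$ we have $D^2\ge1/15$.
- For agent 2, the weights are $1/(\varsigma^2+a_k^2)$. Thus $\mathrm{sd}(b)^2\le2L^2$. With $\chi(t)=|t-3\varsigma|$ we have $D^2\ge2L^4/51$.

In both cases the ratio $\mathrm{sd}/D$ is strictly below $22/L$. This persists after a small perturbation that makes the entries of $a$, and those of $b$, distinct. Apply the construction to the perturbed points. By (10), both Lipschitz constants are at most $242/L\le q/2$.

Finally, $g_1(b)$ has the same weighted mean as $a$, and $g_2(a)$ has the same weighted mean as $b$. Together with the Lipschitz bounds, this gives the bounds on the moduli. ∎

**Theorem 3.** There is a universal constant $C$ such that the following hold for every $\mu>0$.

(i) Let $q\in(0,1)$ and $R\ge Cq^{-3}\sqrt{1+\mu}$. Some $q$-contractive two-agent game, with $\mathcal X_1=\mathcal X_2$ the disc of radius $R$ centred at $0\in\mathbb R^2$, has a cycle.

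(ii) Let $q>1$ and $R>0$. Some two-agent game with $\mathcal X_i=[-R,R]$ and $q$-Lipschitz $f$ has a cycle of period $3$. □

*Proof.* (i) Take $a,b,u$ from Lemma 3, and choose $C$ so that $R\ge5\varsigma L^3$. We give each agent a small second coordinate that lets the other agent's proxy reproduce these scalar data. Put

$$y_k=a_k-\sum_{l<k}u_l(1+b_lb_k).$$

By (9), the sequences $\mathbf 1$, $b$ and $y$ are all orthogonal to $u$. Choose $b'\perp u$ so that $b,b',\mathbf 1$ are independent and their span contains $y$. Then $u$ belongs to the solution of (6) with

$$\psi^k=(b_k,b_k',1)^\top,\qquad P=\mathrm{diag}(1,0,1),\qquad\text{right side }a .$$

Construct $a'$ in the same way from the identities for agent 2.

Consider the path $x_1^k=(a_k,\epsilon a_k')$, $x_2^k=(b_k,\epsilon b_k')$. After rescaling $\theta$, the induced system of agent 1 is (6) with the above $\psi^k$ and $P=\mathrm{diag}(1,\epsilon^2,1)$. Lemma 1 gives continuity at $\epsilon=0$. Hence, as $\epsilon\to0$,

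$$z_1^k\to\big(a_k+(\varsigma^2+b_k^2)u_k,\,0\big)=(g_1(b_k),0),\qquad z_2^k\to(g_2(a_k),0).$$

The entries of $a$ and of $b$ are distinct, and $g_1,g_2$ are $(q/2)$-Lipschitz. Thus (8) holds for small $\epsilon>0$, and Lemma 2 applies.

(ii) Let $x_1^k=x_2^k$ run through $-R/2,\,0,\,R/2$. Then (6) is solved by $\theta=(1,0)$ and $u=0$, so $z_i^k=x_{-i}^k$. Since $q>1$, (8) holds and Lemma 2 applies. ∎

For fixed $q<1$, large $R$ and sufficiently large parameter sets, Theorems 1 and 3 determine the order of the weight that guarantees convergence. Every $\mu>9(1+2R^2)/(2(1-q))$ works on the discs above, and every $\mu\le q^6R^2/C^2-1$ can fail.

### B. Misleading least squares

LS forgets its past on the time scale $\log k$, so we use queries that oscillate in $\log k$. For a finite set $B\subset\mathbb C$, define

$$U_B(s)=\prod_{\beta\in B}\frac{s-\beta}{s+1+\bar\beta},\qquad Q_B(s)=\frac1{1-U_B(s)} .$$

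All exponents below have real part in $[-\frac1{10},0]$, which ensures $|U_B(s)|<1$.

Call a sequence *$\gamma$-small* if it is $O(k^{-\gamma})$ and its increments are $O(k^{-1-\gamma})$. This property is preserved under multiplication by bounded sequences with increments $O(1/k)$.

The next lemma identifies the replies that make LS predict $k^s$. Its algebraic part is the classical computation for Müntz systems [14].

**Lemma 4.** Let $B$ be nonempty, $s\notin B$, and $\psi^k=(k^\beta)_{\beta\in B}$. Let $S^1\succ0$, and suppose that for all $k\ge1$,

$$S^{k+1}=S^k+\psi^k\psi^{k*},\quad\theta^{k+1}=\theta^k+(z^k-k^s)\psi^{k*}(S^{k+1})^{-1},\quad\theta^k\psi^k=k^s .$$

Then $\xi^k=z^k-Q_B(s)k^s$ is $\frac12$-small. □

*Proof.* Write $U=U_B(s)$, $Q=Q_B(s)$ and $D_k=\mathrm{diag}(k^\beta)$. Let $G=[1/(1+\beta+\bar\beta')]_{\beta,\beta'}$. It is the Gram matrix of the functions $t^\beta$ on $(0,1)$, so $G\succ0$. Put $G_k=k^{-1}D_k^{-1}S^{k+1}(D_k^*)^{-1}$.

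For $w=\beta+\bar\beta'$, the sequence $\sum_{l\le k}l^w-k^{1+w}/(1+w)$ has increments $O(1/k)$. Since $\mathrm{Re}\,w\ge-\frac15$, both $G_k-G$ and $G_k^{-1}-G^{-1}$ are $\frac34$-small.

Define $c_\beta$ by the partial fraction expansion

$$\frac{U}{w+1+s}\prod_{\beta}\frac{w-\bar\beta}{w+1+\beta}=\frac1{w+1+s}-\sum_\beta\frac{c_\beta}{w+1+\beta}.$$

Letting $w\to\infty$ gives $\sum_\beta c_\beta=1-U$. Setting $w=\bar\beta'$ gives $\sum_\beta c_\beta G_{\beta\beta'}=1/(1+s+\bar\beta')$. Together these imply

$$\big(c_\beta(s-\beta)\big)_\beta=U\,\mathbf 1^\top G^{-1}. \tag{11}$$

The row $\vartheta^k=Q\,(c_\beta k^{s-\beta})_\beta$ predicts $k^s$ exactly. Hence $\zeta^k=(\theta^k-\vartheta^k)D_k$ satisfies $\zeta^k\mathbf 1=0$. We have $\psi^{k*}(S^{k+1})^{-1}D_k=k^{-1}\mathbf 1^\top G_k^{-1}$ and $QU=Q-1$. With (11), this gives

$$(\theta^{k+1}-\vartheta^{k+1})D_k=\zeta^k+k^{-1}\big(\xi^k\mathbf 1^\top G_k^{-1}+\varrho^k\big), \tag{12}$$

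where $\varrho^k$ is $\frac34$-small.

The left side of (12) annihilates $v^k=((1+1/k)^\beta)_\beta$. Therefore, for large $k$,

$$\xi^k=-\frac{k\,\zeta^k(v^k-\mathbf 1)+\varrho^kv^k}{\mathbf 1^\top G_k^{-1}v^k}. \tag{13}$$

The denominator tends to $\mathbf 1^\top G^{-1}\mathbf 1>0$. Thus $|\xi^k|=O(\|\zeta^k\|+k^{-3/4})$.

Let $Y_k$ be the $S^k$-norm of $\theta^k-\vartheta^k$. Since $\zeta^k\mathbf 1=0$, we have $Y_k^2=k\,\zeta^kG_k\zeta^{k*}$. For the same reason, $\zeta^k$ is $G_k$-orthogonal to $\mathbf 1^\top G_k^{-1}$. Taking the $kG_k$-norm of (12) yields

$$Y_{k+1}\le\big(Y_k^2+O(|\xi^k|^2/k)\big)^{1/2}+O(k^{-5/4})\le\big(1+O(k^{-2})\big)Y_k+O(k^{-5/4}).$$

So $Y_k$ is bounded, and both $\zeta^k$ and $\xi^k$ are $O(k^{-1/2})$. Now (12) shows that $\zeta^k$ is $\frac12$-small. By (13), so is $\xi^k$. ∎

If $U_B(s)$ is close to $-1$, replies of about half the size of the predictions sustain the oscillation. We arrange this for both agents at once. For an integer $p\ge3$, let

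$$q_p=\frac1{1+\cos^p(\pi/p)}=\frac12+\frac{\pi^2}{8p}+O(p^{-2}).$$

The term $\cos^p(\pi/p)$ arises from the same phase computation as in the secant criterion [15].

**Lemma 5.** Let $p\ge3$ and $\tau>0$. There are integers $M$ and $r\ge3$, and positive $\omega,\lambda_1,\dots,\lambda_r\in\mathbb Z/M$ with $\lambda_2=\lambda_1+1/M$, such that the $2r$ numbers $\lambda_j,\lambda_j+\omega$ are distinct and the following hold.

(i) For $B_1=\{0\}\cup\{\pm\mathrm i(\lambda_j+\omega)\}_j$ and $B_2=\{0\}\cup\{\pm\mathrm i\lambda_j\}_j$, all the values $|Q_{B_1}(\mathrm i\lambda_j)|$ and $|Q_{B_2}(\mathrm i(\lambda_j+\omega))|$ are below $q_p+\tau$.

(ii) The curves $P_1(t)=(e^{\mathrm i\lambda_jt})_{j<r}$ and $P_2(t)=e^{\mathrm i\omega t}P_1(t)$ satisfy

$$\|P_i(t)-P_i(t')\|\le(1+\tau)\|P_{3-i}(t)-P_{3-i}(t')\|\qquad\text{for all }t,t',\ i=1,2.$$

If only (i) is required, one can take $r=p$. □

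*Proof.* Let $M\to\infty$, and set $\omega=\lfloor M\cot(\pi/p)\rfloor/M$ and $m=\lceil\log^2M\rceil$. Draw $\nu_1,\dots,\nu_m$ independently and uniformly from $\{M+l/M:1\le l\le M^2\}$. Take the $r=mp$ frequencies $\nu_a+j/M$, with $1\le a\le m$ and $1\le j\le p$, listed cluster by cluster.

(i) With probability $1-O(m^2/\sqrt M)$, the $\nu_a$ are at least $\sqrt M$ apart. In $U_{B_1}(\mathrm i\lambda_j)$, each of the $p$ factors from the nearby cluster tends to

$$\frac1{1+\mathrm i\tan(\pi/p)}=\cos(\pi/p)\,e^{-\mathrm i\pi/p}.$$

The other $O(m)$ factors are $1+O(M^{-1/2})$. So the product tends to $-\cos^p(\pi/p)$, uniformly in $j$. For $B_2$, the nearby factors have the conjugate limit. This proves (i), and the argument also works with $m=1$.

(ii) Put $\Phi(t)=m^{-1}\sum_ae^{\mathrm i\nu_at}$. Then

$$|\mathbb E\Phi(t)|=\frac{|\sin(Mt/2)|}{M^2|\sin(t/(2M))|}.$$

This is at most $\pi M^{-1/2}$ for $M^{-1/2}\le|t|\le\pi M$. For large $M$ it is below $0.96$ on $M^{-1}\le|t|\le M^{-1/2}$, because $2\sin\frac12<0.96$.

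Apply Hoeffding's inequality, with deviation $(\log M)^{-1/4}$, on a grid of mesh $M^{-2}$ in $[-\pi M,\pi M]$. The function $\Phi-\mathbb E\Phi$ is $4M$-Lipschitz and $2\pi M$-periodic. Thus $\sup_t|\Phi-\mathbb E\Phi|=o(1)$ with probability tending to one. Fix a realization with this property and the separation used in (i).

Let $\delta_i(t)=\|P_i(t)-P_i(0)\|/\sqrt{r-1}$. The mean of the coordinates of $P_i(t)$ has modulus at most $|\Phi(t)|+o(1)$, and $\delta_i^2$ equals $2$ minus twice its real part. Also $|\delta_1-\delta_2|\le\omega|t|$. There are three ranges.

- If $M^{-1/2}\le|t|\le\pi M$, both $\delta_i$ equal $\sqrt2+o(1)$.
- If $M^{-1}\le|t|\le M^{-1/2}$, then $\delta_1\ge0.2$.
- If $|t|\le M^{-1}$, then $\delta_1\ge2M|t|/\pi$, because $M\le\lambda_j\le3M$.

Hence $\delta_2/\delta_1\to1$ uniformly on $0<|t|\le\pi M$. Both curves are $2\pi M$-periodic, and their distances depend only on $t-t'$. This proves (ii). ∎

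**Theorem 4.** For every $q\in(\frac12,1)$ there are dimensions $n_1=n_2$ for which the following holds. Let $\mathcal C=\mathcal X_1\times\mathcal X_2$ be compact and convex. Take any $S_i^0\succ0$ and any proxies with a unique fixed point $x^0\in\mathbb R^n$, lying in the interior of $\mathcal C$.

Then there is a $q$-contractive game with $x^\star=x^0$ on which update (2) can be misled. Namely, for every $\delta\in(0,1)$ there is a bounded unbiased noise such that, with probability at least $1-\delta$, only finitely many replies are inexact and

$$\inf_{k\ge1}\|x^k-x^\star\|>0 .$$

If $q>q_p$, the same holds with $n=4p$ for a $q$-quasi-contractive game. □

*Proof.* Choose $p$ and $\tau$ with $(q_p+\tau)(1+\tau)<q$. Apply Lemma 5, and identify $\mathbb R^{n_i}$ with $\mathbb C^r$. Set $s_{1,j}=\mathrm i\lambda_j$ and $s_{2,j}=\mathrm i(\lambda_j+\omega)$.

Subtract a small $\kappa\in(0,\frac1{10}]$ from $s_{1,r}$ and $s_{2,r}$. Let $B_i$ now consist of $0$, the $s_{3-i,j}$ and their conjugates. By continuity, the diagonal matrices $Q_i=\mathrm{diag}(Q_{B_i}(s_{i,j}))_j$ still have operator norm below $q_p+\tau$. We prescribe

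$$x_i^k=x_i^0+\epsilon X_i(k),\qquad X_i(k)=(k^{s_{i,j}})_{j\le r},\qquad k\ge1. \tag{14}$$

*Step 1: the replies.* For $k\ge0$, define recursively

$$z_i^k=x_i^k+\frac{x_i^{k+1}-\Lambda_i^k\varphi_i^{k+1}}{\varphi_i^{k\top}(S_i^{k+1})^{-1}\varphi_i^{k+1}} .$$

Under (2), these replies make $x^{k+1}$ a fixed point of $\hat f^{k+1}$.

The denominators and the determinants $\det(I-A^k)$ are rational functions of $\epsilon$. At $\epsilon=0$ the path and the parameters $\Lambda_i^k$ are constant, so all these functions are finite and nonzero. They remain so for all but countably many $\epsilon$. Fix such an $\epsilon>0$, small enough that the ball $\mathcal B_i$ of radius $\epsilon\sqrt r$ about $x_i^0$ lies in $\mathcal X_i$. Every query is then feasible and is the unique fixed point of the proxies.

For $k\ge1$, $\varphi_i^k$ is a fixed invertible linear image of $(k^\beta)_{\beta\in B_i}$. Recursion (2) keeps its form under this change of regressors. It also does so when $x_i^0$ is subtracted from the replies and the intercept, and both replies and parameters are divided by $\epsilon$. Lemma 4, applied to each complex coordinate, gives

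$$z_i^k=x_i^0+\epsilon\big(Q_iX_i(k)+\xi_i^k\big),\qquad\xi_i^k\ \text{is }\tfrac12\text{-small}. \tag{15}$$

*Step 2: the game.* Fix $k<l$. Put $t=\log(l/k)$, $\langle t\rangle=\mathrm{dist}(t,2\pi M\mathbb Z)$ and $\Delta=\|X_2(k)-X_2(l)\|$. The first two frequencies differ by $1/M$, and the last coordinate has modulus $k^{-\kappa}$. Hence, for some $c>0$,

$$\Delta\ge c\langle t\rangle,\qquad\Delta\ge k^{-\kappa}-l^{-\kappa}\ge c\,k^{-\kappa}\min(1,t).$$

The last coordinate of $X_1(k)-X_1(l)$ has modulus at most $k^{-\kappa}-l^{-\kappa}+O(k^{-\kappa}\langle t\rangle)$. This exceeds the corresponding modulus for $X_2$ by at most $O(k^{-\kappa})\Delta$. Lemma 5(ii) controls the other coordinates, so

$$\|X_1(k)-X_1(l)\|\le\big(1+\tau+O(k^{-\kappa})\big)\Delta .$$

Moreover,

$$\|\xi_1^k-\xi_1^l\|=O(k^{-1/2})\min(1,t)=O(k^{\kappa-1/2})\Delta .$$

Also $\|X_1(k)\|=\|X_2(k)\|\ge1$. By (15), there is therefore a $k_1$ such that the map

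$$x_2^0\mapsto x_1^0,\qquad x_2^k\mapsto z_1^k\quad(k\ge k_1)$$

is $q$-Lipschitz. Its values lie in $\mathcal B_1$. Extend it by Kirszbraun's theorem and project onto $\mathcal B_1$ to obtain $f_1$. Define $f_2$ symmetrically, increasing $k_1$ if needed. The game is $q$-contractive, with GNE $x^0$.

If $r=p$ and Lemma 5(ii) is unavailable, use $\|P_1(t)-P_1(0)\|=O(\langle t\rangle)$ instead. The same estimates give a finite Lipschitz constant, and still $\|z_1^k-x_1^0\|\le q\|x_2^k-x_2^0\|$ for large $k$. Extend the map, and project its value at $x_2$ onto the ball of radius $\min(q\|x_2-x_2^0\|,\epsilon\sqrt r)$ about $x_1^0$. Doing the same for agent 2 gives a continuous $q$-quasi-contractive game with $n=4p$.

*Step 3: the noise.* The points $x_{-i}^k$ with $k<k_1$ are distinct and lie at positive distance from those with $k\ge k_1$. Choose a bounded continuous function $v_i$ with

$$v_i(x_{-i}^k)=z_i^k-f_i(x_{-i}^k)\qquad\text{for all }k\ge0 .$$

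These values vanish for $k\ge k_1$. Let agent $i$ reply $f_i(x_{-i})+\eta_iv_i(x_{-i})$, with fresh independent $\eta_i$ at each query. Put $\delta'=\delta/(2k_1)$. Let $\eta_i=1$ with probability $1-\delta'$, and $\eta_i=1-1/\delta'$ otherwise.

This noise is bounded and unbiased. With probability at least $1-\delta$, both agents draw $\eta_i=1$ in each of the first $k_1$ iterations. On this event all later replies are exact and the queries follow (14). In particular, $\|x^k-x^\star\|\ge\epsilon$ for all $k\ge1$. ∎

Restarting from the state at time $k_1$ gives an initialization from which LS fails with no noise at all. For quasi-contractive games of dimension $n=4p\ge12$, Theorems 2 and 4 place the critical constant between

$$\frac12+\frac1{2n+2}\qquad\text{and}\qquad q_p=\frac12+\frac{\pi^2}{2n}+O(n^{-2}).$$

### C. Practical considerations

Under the corrected query rule, unbiased noise alone does not defeat LS. For $q<\frac12$, one reply per iteration gives time-averaged mean squared error $O(\log K/K)$. The proximal update can tolerate stronger coupling, but its weight must reflect the scale of the decisions. Increasing the accuracy of the proximal step does not replace this tuning, since the cycles of Theorem 3 use exact steps.

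These are worst-case results. The cycles start from particular parameters, and those of Theorem 3(i) may need very large sets $\Theta_i$. We do not show that they attract nearby trajectories. The noise in Theorem 4 depends on the query, and its bound grows as $\delta\to0$. We make no claim about the charging game or the parameter values simulated in [1].

## VI. Conclusion

With the corrected query rule, the worst-case coupling that affine BR proxies tolerate depends sharply on how they are updated. The threshold is $0$ for a proximal weight fixed independently of the decision and parameter sets, $1/2$ for least squares over all dimensions, and $1$ for a tuned proximal weight. It remains open whether these failures can be made attracting within contractive games, and whether a tuned proximal update converges at $q=1$.
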